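# A SHORT PROOF OF THE MINIMAX RATE IN TWO-SAMPLE FUNCTIONAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Xu, Zhang, and Liang (2019) studied two functional linear regressions that differ by a scalar factor, and showed that a principal component estimator of the slope attains the minimax rate. We give a short, self-contained proof based on one weighted norm and a least squares inequality, with no expansion of empirical eigenfunctions. We assume a fourth moment bound on the scores, eigenvalues of exact order $j^{-\alpha}$ with $\alpha>1$, and slope coefficients of order at most $j^{-\beta}$ with $\beta>1/2$. No spacing of the eigenvalues is needed. The rate is uniform when the error variance and the baseline mean response are bounded, and the scalar factor and both group probabilities are bounded away from zero. The same argument gives asymptotic normality of their two estimators of the scalar factor, and efficiency of the second under normal errors. The variance stated for the first estimator needs a correction, which we supply.

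*Key words and phrases:* Eigenvalue spacing, functional linear regression, functional principal component analysis, minimax rate of convergence, semiparametric efficiency.

## 1. Introduction

Regression on a random curve is a basic problem of functional data analysis; see Ramsay and Silverman (2005) and Hsing and Eubank (2015). Building on a two-sample model of Schick (1993), Xu, Zhang, and Liang (2019), henceforth XZL, considered

$$Y=\theta^{U}r(X)+\varepsilon,\qquad r(X)=a+\int_{\mathcal I}X(t)b(t)\,dt, \tag{1.1}$$

where $U\in\{0,1\}$ is an observed group label and $\theta>0$. They estimated $\theta$, $a$ and $b$ by functional principal component analysis (FPCA). Their main result, Theorem 2, gives the minimax rate $n^{-(2\beta-1)/(\alpha+2\beta)}$ for the slope, where $\alpha$ and $\beta$ are the decay exponents of the covariance eigenvalues and the slope coefficients. Their Theorems 1 and 3 give limit distributions for two estimators of $\theta$. We refer throughout to the accepted manuscript SS-2016-0459, and have not consulted its supplement.

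XZL obtain the rate by following Hall and Horowitz (2007), whose proof expands each empirical eigenfunction around its population counterpart. That method uses a lower bound on the eigenvalue spacings and the restriction $\beta>\alpha/2+1$. Imaizumi and Kato (2018) use it for functional responses, and a spacing condition also appears in the theory of Yan and Yao (2026) for discretely observed curves.

Analyses without spacing conditions exist in neighboring one-sample settings. Dicker, Foster, and Hsu (2017) and Blanchard and Mücke (2018) treat spectral cut-off for bounded kernels under source conditions. Wahl (2018) and Hucker and Wahl (2022), the closest work to our approach, study mainly the prediction error of principal component regression with sub-Gaussian predictors. Those results do not directly cover the present problem, which has only fourth moments, a coordinatewise condition on $b$, and a slope estimator that depends on an estimate of $\theta$.

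Our proof rests on two observations. First, a single weighted norm of the covariance error controls the cut-off eigenvalue, the variance and the bias of the FPCA inverse, and its size follows from a second moment calculation. Second, the reciprocal of the estimator of $\theta$ is a least squares coefficient. It therefore fits at least as well as the true value, and the slope can be bounded without any result on the accuracy of that estimator. Under Assumptions (A1)–(A3) below, with the nuisance parameters bounded as in (2.5), this proves the rate for every $\beta>1/2$. The limit distributions then require only consistency.

Several ingredients are borrowed. The weights are those of the effective dimension (Caponnetto and De Vito, 2007), and the comparison of regularized quadratic forms is standard; see Hucker and Wahl (2022, Lemma 4). Splitting the bias at an index below the cut-off appears in Wahl (2018). We bound the leading part by the argument of Davis and Kahan (1970), in the gap-free form of Allen-Zhu and Li (2016, Lemma B.3). The lower bound is Assouad's hypercube argument, as in Hall and Horowitz (2007). The limit distributions use the familiar insensitivity of a moment estimator to estimation of its instrument (Newey, 1990). We prove each of these steps in the form needed.

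Section 2 defines the estimators and states the first two theorems, numbered as in XZL. Section 3 concerns efficiency, and Section 4 contains a brief discussion. The Supplementary Materials, included below, give complete proofs.

## 2. Model and Estimation

### 2.1 Model

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L_2(\mathcal I)$, with $\mathcal I$ a compact interval, and put $(v\otimes v)f=\langle v,f\rangle v$. In (1.1), the variables $U$, $X$ and $\varepsilon$ are independent, $\pi=P(U=1)\in(0,1)$, $E\varepsilon=0$ and $E\varepsilon^2=\sigma^2<\infty$. Write $Z=X-EX$, $\mu_0=Er(X)$ and $u_k=Er^k(X)$.

The covariance operator $K=E(Z\otimes Z)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and an orthonormal basis of eigenfunctions $\phi_j$. Set $\xi_j=\langle Z,\phi_j\rangle$ and $b_j=\langle b,\phi_j\rangle$. As in XZL, $(a,b)\ne(0,0)$, so that $u_2=\mu_0^2+\langle b,Kb\rangle>0$.

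### 2.2 Estimation

We observe $n$ independent copies of $(Y,X,U)$. Let $\mathbb P_n$ denote the sample average and $\mathbb P_u$ the average over the observations with $U_i=u$. Put $\widehat\pi=\mathbb P_nU$, $\bar X=\mathbb P_nX$, $\widehat\mu_u=\mathbb P_uY$, and

$$\widehat h=\mathbb P_0\{Y(X-\bar X)\},\qquad \widehat g=\mathbb P_1\{Y(X-\bar X)\},\qquad \widehat K=\mathbb P_n\{(X-\bar X)\otimes(X-\bar X)\}.$$

Let $(\widehat\lambda_j,\widehat\phi_j)$ be the eigenpairs of $\widehat K$ in decreasing order. For a cut-off $m=m_n$, define $T=\sum_{j\le m}\widehat\lambda_j^{-1}\widehat\phi_j\otimes\widehat\phi_j$. In this notation, the estimators of XZL are

$$\widehat\theta=\frac{\widehat\mu_1^2+\langle\widehat g,T\widehat g\rangle}{\widehat\mu_0\widehat\mu_1+\langle\widehat g,T\widehat h\rangle}, \tag{2.2}$$

$$\widehat b=T\,\frac{(1-\widehat\pi)\widehat h+\widehat\pi\widehat\theta\,\widehat g}{1-\widehat\pi+\widehat\pi\widehat\theta^2},\qquad 
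\widehat a=\frac{(1-\widehat\pi)\widehat\mu_0+\widehat\pi\widehat\theta\widehat\mu_1}{1-\widehat\pi+\widehat\pi\widehat\theta^2}-\langle\widehat b,\bar X\rangle. \tag{2.3}$$

A quotient with zero denominator is taken to be zero.

### 2.3 Asymptotic Properties

Fix $C>1$. We use the following conditions.

(A1) $E\xi_j^4\le C\lambda_j^2$ for all $j$.

(A2) $C^{-1}j^{-\alpha}\le\lambda_j\le Cj^{-\alpha}$ for all $j$, where $\alpha>1$.

(A3) $|b_j|\le Cj^{-\beta}$ for all $j$, where $\beta>1/2$.

(A4) $m\to\infty$ and $m^{\alpha+1}/n\to0$.

Each is implied by its namesake in XZL, who also require $\int EX^4<\infty$, $\lambda_j-\lambda_{j+1}\ge C^{-1}j^{-\alpha-1}$, $\beta>\alpha/2+1$ and $m^{2\alpha+2}/n\to0$. The choice $m\asymp n^{1/(\alpha+2\beta)}$ satisfies (A4). Define

$$\psi^*=\Big(\frac U\pi-\theta\frac{1-U}{1-\pi}\Big)\frac{r(X)\varepsilon}{u_2},\qquad \omega^2=E\psi^{*2}=\frac{\sigma^2(1-\pi+\pi\theta^2)}{\pi(1-\pi)u_2}.$$

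**Theorem 1.** *Under (A1)–(A4),*

$$\sqrt n(\widehat\theta-\theta)=\sqrt n\,\mathbb P_n\psi+o_p(1)\xrightarrow{d}N\Big(0,\ \omega^2+\frac{\theta^2(u_4-u_2^2)}{\pi(1-\pi)u_2^2}\Big),$$

*where*

$$\psi=\psi^*+\theta\Big(\frac U\pi-\frac{1-U}{1-\pi}\Big)\frac{r^2(X)-u_2}{u_2}. \tag{2.4}$$

**Remark 1.** Theorem 1 of XZL has $r^2(X)$ in place of $r^2(X)-u_2$, and $u_4$ in place of $u_4-u_2^2$. That statement is not correct for the estimator (2.2). It is correct if the group sums are divided by $n\pi$ and $n(1-\pi)$ instead of the observed group sizes. Indeed, this change multiplies $\widehat\theta$ by

$$\frac{\widehat\pi(1-\pi)}{\pi(1-\widehat\pi)}=1+\mathbb P_n\Big(\frac U\pi-\frac{1-U}{1-\pi}\Big)+o_p(n^{-1/2}),$$

which removes the centering in (2.4). Their simulations are closer to the corrected formula. For $\alpha=1.1$, $\sigma=0.5$ and $n=500,\ 800$, their Table 1 reports standard deviations $0.178$ and $0.147$. Theorem 1 above gives $0.175$ and $0.138$, whereas the uncentered formula gives $0.222$ and $0.175$.

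We turn to the slope. For any fixed $L\ge2$, let $\mathcal F$ be the class of distributions that satisfy (A1)–(A3) with given $C,\alpha,\beta$, and

$$\sigma^2\le L,\qquad |\mu_0|\le L,\qquad \theta\ge1/L,\qquad 1/L\le\pi\le1-1/L. \tag{2.5}$$

**Theorem 2.** *If $m\asymp n^{1/(\alpha+2\beta)}$, then*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F}P_F\big\{\|\widehat b-b\|^2>Mn^{-(2\beta-1)/(\alpha+2\beta)}\big\}=0. \tag{2.6}$$

*Moreover, with the infimum over all estimators $\bar b$,*

$$\liminf_{n\to\infty}n^{(2\beta-1)/(\alpha+2\beta)}\inf_{\bar b}\sup_{F\in\mathcal F}E_F\|\bar b-b\|^2>0. \tag{2.7}$$

*The bound (2.7) also holds for the subclass that satisfies the stronger conditions of XZL, whenever that subclass is nonempty.*

**Remark 2.** XZL do not specify the range of $\sigma^2,\mu_0,\theta$ and $\pi$ in their class. We read these quantities as fixed or bounded, and (2.5) covers any fixed values once $L$ is large. Some such convention is unavoidable, because otherwise no estimator satisfies (2.6). For fixed $n$ and normal errors, the sample distributions under $b=0$ and $b=\phi_1$ merge in total variation as $\sigma\to\infty$. Likewise, those under $(\theta,r)$ and $(2\theta,r/2)$ merge as $\pi\to1$. We impose no positive lower bound on $u_2$, so (2.6) is uniform even over distributions for which $\theta$ is barely identified.

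## 3. Semiparametric Efficiency

Put $\widehat r(x)=\widehat a+\langle\widehat b,x\rangle$ and $\widehat u_2=\mathbb P_n\widehat r^{\,2}$, where a function inside an average is evaluated at $X$. The one-step estimator of XZL can be written as

$$\widehat\theta^*=\widehat\theta+\widehat u_2^{-1}\big[\mathbb P_1\{\widehat r\,(Y-\widehat\theta\,\widehat r)\}-\widehat\theta\,\mathbb P_0\{\widehat r\,(Y-\widehat r)\}\big]. \tag{3.8}$$

**Theorem 3.** *Under (A1)–(A4),*

$$\sqrt n(\widehat\theta^*-\theta)=\sqrt n\,\mathbb P_n\psi^*+o_p(1)\xrightarrow{d}N(0,\omega^2).$$

*In model (1.1) with normal errors and $\sigma>0$, the estimator $\widehat\theta^*$ is regular and semiparametrically efficient.*

This agrees with Theorem 3 of XZL. In particular, the correction in Remark 1 does not affect their test, which is based on $\widehat\theta^*$.

## 4. Discussions

The proof never matches an empirical eigenfunction with a population one. It only shows that eigenfunctions whose eigenvalues exceed $3\lambda_m$ lie almost inside the retained empirical subspace. The remaining directions are charged to the bias, at the cost of a constant factor under (A2). This explains why spacings play no role.

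There is no conflict with the example of Hall and Horowitz (2007) in which ties spoil the rate. In that example the ratio of the last to the first index of a tied block is unbounded, which the two-sided condition (A2) excludes. We have considered fully observed curves only, and do not address the result of XZL for sparse designs.

## Supplementary Materials

### S1. Two Lemmas

Write $\lambda=\lambda_m$, $\Delta=\widehat K-K$ and $w_j=1/\{\lambda(\lambda_j+\lambda)\}$. For a function $v$ and a Hilbert–Schmidt operator $A$, define the Hilbert norms

$$\|v\|_*^2=\sum_jw_j\langle v,\phi_j\rangle^2,\qquad \|A\|_*^2=\sum_jw_j\|A\phi_j\|^2,$$

and put $\eta=\|\Delta\|_*$. Since $\Delta$ is symmetric, $\|\Delta f\|_*\le\eta\|f\|$ for every $f$. The first lemma is deterministic.

**Lemma 1.** *If $\eta\le1/4$, then for every $v$,*

$$\|Tv\|^2\le(2/\lambda)\langle v,Tv\rangle\le8\|v\|_*^2, \tag{S.1}$$

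$$\|Tv-b\|\le3\|v-Kb\|_*+5\eta\|b\|+\Big(\sum_{j:\,\lambda_j<3\lambda}b_j^2\Big)^{1/2}. \tag{S.2}$$

*Proof.* Let $q(f)=\langle f,(K+\lambda)f\rangle\ge\lambda\|f\|^2$. By the Cauchy–Schwarz inequality,

$$\langle f,v\rangle^2\le\lambda\,q(f)\|v\|_*^2. \tag{S.3}$$

Taking $v=\Delta f$ gives $|\langle f,\Delta f\rangle|\le\eta\,q(f)$, and therefore

$$\tfrac34q(f)\le\langle f,(\widehat K+\lambda)f\rangle\le\tfrac54q(f).$$

The max–min formula for the $m$th eigenvalue now yields $\lambda/2\le\widehat\lambda_m\le3\lambda/2$.

Take $f=Tv$ and $s=\langle v,Tv\rangle=\langle f,\widehat Kf\rangle$. Then $s\ge\widehat\lambda_m\|f\|^2\ge\lambda\|f\|^2/2$, which is the first inequality in (S.1). It follows that $q(f)\le\frac43(s+\lambda\|f\|^2)\le4s$. By (S.3), $s^2\le4\lambda s\|v\|_*^2$, which gives the second.

Let $Q$ project onto the orthogonal complement of $\widehat\phi_1,\dots,\widehat\phi_m$. It commutes with $\widehat K$, and $\widehat K$ has norm at most $3\lambda/2$ on its range. If $\lambda_j\ge3\lambda$, the identity

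$$\lambda_jQ\phi_j=QK\phi_j=\widehat KQ\phi_j-Q\Delta\phi_j$$

shows that $\lambda_j\|Q\phi_j\|\le\frac12\lambda_j\|Q\phi_j\|+\|\Delta\phi_j\|$. For such $j$ we also have $\lambda_j^{-2}\le w_j$, so $\|Q\phi_j\|^2\le4w_j\|\Delta\phi_j\|^2$. Applying Cauchy–Schwarz to these indices, and using that $Q$ is a contraction for the others, we obtain

$$\|Qb\|\le2\eta\|b\|+\Big(\sum_{j:\,\lambda_j<3\lambda}b_j^2\Big)^{1/2}.$$

Finally, $T\widehat Kb=b-Qb$, so $Tv-b=T(v-Kb-\Delta b)-Qb$. Together with (S.1), this proves (S.2). ∎

In the next lemma and in the proof of (2.6), the symbols $\lesssim$ and $O_p$ are uniform over $\mathcal F$. Note that $\|b\|\lesssim1$ and $E\|Z\|^2\lesssim1$. Put $\tau_n^2=m^{\alpha+1}/n$.

**Lemma 2.** *The quantities $\eta$, $\|\widehat h-Kb\|_*$ and $\|\widehat g/\theta-Kb\|_*$ are $O_p(\tau_n)$. The differences $\widehat\mu_0-\mu_0$ and $\widehat\mu_1/\theta-\mu_0$ are $O_p(n^{-1/2})$.*

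*Proof.* By (A1) and Cauchy–Schwarz, $E(\xi_j^2\xi_k^2)\le C\lambda_j\lambda_k$. Hence $E\{(1+\|Z\|^2)\xi_j^2\}\lesssim\lambda_j$, and (A2) gives

$$E\{(1+\|Z\|^2)\|Z\|_*^2\}\lesssim\sum_jw_j\lambda_j\le\frac m\lambda+\frac1{\lambda^2}\sum_{j>m}\lambda_j\lesssim m^{\alpha+1}.$$

Let $Y^\circ=\theta^{-U}Y=\mu_0+\langle b,Z\rangle+\theta^{-U}\varepsilon$. By (2.5), $E(Y^{\circ2}\mid U,X)\lesssim1+\|Z\|^2$. Also, $\|Z\otimes Z\|_*=\|Z\|\,\|Z\|_*$. Thus, given $U$, the variables $Z$, $Z\otimes Z$ and $Y^\circ Z$ have means $0$, $K$ and $Kb$, and second moments $\lesssim m^{\alpha+1}$ in $\|\cdot\|_*$.

Both groups have at least $n/(2L)$ members with probability tending to one, uniformly over $\mathcal F$. Condition on the labels and apply Chebyshev's inequality in a Hilbert space. The sample and group averages of these three variables are then within $O_p(\tau_n)$ of their means in $\|\cdot\|_*$. In the same way, $\mathbb P_uY^\circ-\mu_0$ and $\|\bar Z\|$ are $O_p(n^{-1/2})$, where $\bar Z=\mathbb P_nZ$. The lemma follows because

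$$\widehat K=\mathbb P_n(Z\otimes Z)-\bar Z\otimes\bar Z,$$

and because $\mathbb P_u(Y^\circ Z)-(\mathbb P_uY^\circ)\bar Z$ equals $\widehat h$ for $u=0$ and $\widehat g/\theta$ for $u=1$. ∎

### S2. Proof of Theorem 2

*Upper bound.* Assume only (A4) for the moment. By Lemma 2, we may work on the event that $\eta\le1/4$ and both groups are nonempty. By (A2), $\lambda_j<3\lambda$ implies $j>(3C^2)^{-1/\alpha}m$. The last term in (S.2) is therefore $\lesssim m^{1/2-\beta}$, and the two lemmas give

$$\|T\widehat h-b\|+\|T\widehat g/\theta-b\|=O_p(\tau_n+m^{1/2-\beta}). \tag{S.4}$$

It remains to compare $\widehat b$ with $T\widehat h$. They are equal if the denominator in (2.2) vanishes, so suppose that it does not. The function

$$R(t)=(\widehat\mu_0-t\widehat\mu_1)^2+\langle\widehat h-t\widehat g,\ T(\widehat h-t\widehat g)\rangle$$

is then a nonnegative, nonconstant quadratic. By (2.2), $\widehat\theta\neq0$ and the minimizer is $t=1/\widehat\theta$. By (2.3), $\widehat b$ is a convex combination of $T\widehat h$ and $T\widehat g/\widehat\theta$. Using (S.1) twice and then Lemma 2,

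$$\begin{aligned}
\|\widehat b-T\widehat h\|^2&\le\|T(\widehat h-\widehat g/\widehat\theta)\|^2\le\frac2\lambda R(1/\widehat\theta)\le\frac2\lambda R(1/\theta)\\
&\le\frac2\lambda(\widehat\mu_0-\widehat\mu_1/\theta)^2+8\|\widehat h-\widehat g/\theta\|_*^2=O_p(\tau_n^2).
\end{aligned}$$

Consequently,

$$\|\widehat b-b\|^2=O_p(m^{\alpha+1}/n+m^{1-2\beta}). \tag{S.5}$$

Taking $m\asymp n^{1/(\alpha+2\beta)}$ proves (2.6).

*Lower bound.* Take the law of $X$ from any member of the class or subclass, and center it; this preserves the conditions on $X$. Fix any $\theta,\pi,\sigma>0$ and $a=\mu_0$ allowed by (2.5), and let the errors be normal. Put $k=\lceil n^{1/(\alpha+2\beta)}\rceil$ and

$$b=\sum_{j=k+1}^{2k}s_jj^{-\beta}\phi_j,$$

where the $s_j$ are independent uniform signs. Every resulting distribution lies in the class under consideration.

Fix $j\in\{k+1,\dots,2k\}$, and condition on all $(X_i,U_i)$ and on the other signs. After subtraction of a known vector, the responses are $s_jz$ plus independent $N(0,\sigma^2)$ errors, where $z_i=j^{-\beta}\theta^{U_i}\xi_{ij}$. The likelihood ratio rule is the best guess of $s_j$, and it errs with probability $\Phi(-|z|/\sigma)$. Here $\Phi$ is the standard normal distribution function and $|z|$ is the Euclidean norm. Since $nj^{-2\beta}\lambda_j\le C$,

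$$E|z|^2/\sigma^2\le c_0:=C(1-\pi+\pi\theta^2)/\sigma^2.$$

By Markov's inequality, every guess errs with unconditional probability at least $p=\frac12\Phi(-\sqrt{2c_0})$. Apply this to the sign of $\langle\bar b,\phi_j\rangle$. A wrong sign forces $\langle\bar b-b,\phi_j\rangle^2\ge j^{-2\beta}$. Summing over $j$, the average risk of any $\bar b$ is at least $pk(2k)^{-2\beta}$, which proves (2.7). ∎

### S3. Proofs of Theorems 1 and 3

The distribution is now fixed, so it belongs to $\mathcal F$ for some $L$. Put

$$A_n=(\mathbb P_1-\mathbb P_0)r^2,\qquad B_n=(\mathbb P_1-\theta\mathbb P_0)(r\varepsilon).$$

**Lemma 3.** *Let $\rho$ be a random affine function, possibly depending on the whole sample, whose intercept and slope converge in probability to $(a,b)$ in $\mathbb R\times L_2(\mathcal I)$. Then $\mathbb P_0(Y\rho)$ and $\mathbb P_n\rho^2$ converge in probability to $u_2$, and*

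$$(\mathbb P_1-\theta\mathbb P_0)(Y\rho)=\theta A_n+B_n+o_p(n^{-1/2}),\qquad(\mathbb P_1-\mathbb P_0)\rho^2=A_n+o_p(n^{-1/2}).$$

*Proof.* Write $\rho(X)=\langle\gamma,V\rangle$ with $V=(1,X)$. By (A1), $E\|Z\|^4\le C(\sum_j\lambda_j)^2<\infty$. Thus $YV$ and $V\otimes V$ have finite second moments, the latter in Hilbert–Schmidt norm, and their averages are within $O_p(n^{-1/2})$ of their means. Now $E(YV\mid U=1)=\theta E(YV\mid U=0)$, while $V\otimes V$ has the same mean in both groups. Hence

$$(\mathbb P_1-\theta\mathbb P_0)(YV)=O_p(n^{-1/2}),\qquad(\mathbb P_1-\mathbb P_0)(V\otimes V)=O_p(n^{-1/2}).$$

The two contrasts in the lemma are the inner products of these quantities with $\gamma$ and $\gamma\otimes\gamma$. Replacing $\gamma$ by $(a,b)$ changes them by $o_p(n^{-1/2})$ and leaves exactly $\theta A_n+B_n$ and $A_n$. The two limits follow by making the same replacement in $\langle\gamma,\mathbb P_0(YV)\rangle$ and $\langle\gamma\otimes\gamma,\mathbb P_n(V\otimes V)\rangle$. ∎

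If $W$ has finite variance and $E(W\mid U)=0$, then $\mathbb P_1W=\mathbb P_n(UW)/\pi+o_p(n^{-1/2})$, and similarly for $\mathbb P_0$. We apply this to $W=r\varepsilon$ and to $W=r^2-u_2$, noting that $A_n=(\mathbb P_1-\mathbb P_0)(r^2-u_2)$. The result is

$$B_n/u_2=\mathbb P_n\psi^*+o_p(n^{-1/2}),\qquad(\theta A_n+B_n)/u_2=\mathbb P_n\psi+o_p(n^{-1/2}). \tag{S.6}$$

*Proof of Theorem 1.* Let $\rho(x)=\{\widehat\mu_1+\langle T\widehat g,x-\bar X\rangle\}/\theta$. It satisfies the hypothesis of Lemma 3, by (S.4) and Lemma 2. Formula (2.2) says that $\widehat\theta=\mathbb P_1(Y\rho)/\mathbb P_0(Y\rho)$. Therefore

$$\widehat\theta-\theta=\frac{(\mathbb P_1-\theta\mathbb P_0)(Y\rho)}{\mathbb P_0(Y\rho)}=\mathbb P_n\psi+o_p(n^{-1/2}).$$

The two terms of (2.4) have mean zero and are uncorrelated. The central limit theorem gives the stated limit. ∎

*Proof of Theorem 3.* By (S.5), Theorem 1 and (2.3), Lemma 3 applies to $\rho=\widehat r$. Rearranging (3.8) gives

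$$\widehat u_2(\widehat\theta^*-\theta)=(\widehat\theta-\theta)\{\widehat u_2-\mathbb P_0(Y\widehat r)\}+(\mathbb P_1-\theta\mathbb P_0)(Y\widehat r)-\widehat\theta(\mathbb P_1-\mathbb P_0)\widehat r^{\,2}.$$

The first term is $O_p(n^{-1/2})\,o_p(1)$. The other two sum to $B_n+o_p(n^{-1/2})$, because $A_n=O_p(n^{-1/2})$ and $\widehat\theta$ is consistent. The expansion and the limit follow from (S.6).

For normal errors, the scores of smooth submodels have the form

$$S=\{\dot\theta\,Ur(X)+\theta^U\dot r(X)\}\varepsilon/\sigma^2+c(\varepsilon^2-\sigma^2)+s(U,X).$$

Here $\dot\theta$ and $\dot r$ are the derivatives of $\theta$ and $r$, $c$ is a constant, and $s$ is a score for the law of $(U,X)$. Independence, together with $E\varepsilon=E\varepsilon^3=0$ and

$$E\Big\{\Big(\frac U\pi-\theta\frac{1-U}{1-\pi}\Big)\theta^U\Big\}=0,$$

gives $E(\psi^*S)=\dot\theta$. Moreover, $\psi^*$ is itself a score: take $\dot\theta=\omega^2$, $\dot r=-\theta\sigma^2r/\{(1-\pi)u_2\}$ and $c=s=0$. Thus $\psi^*$ is the efficient influence function. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎
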